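# Belief-Averaging and Relative Utilitarianism from Fewer Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandl (2021) uses six axioms to derive the social welfare function that averages the agents' beliefs and adds their normalized utility functions. We show that, with at least three agents and four outcomes, four of these axioms already determine this function on an explicit dense set of profiles. They are restricted monotonicity, independence of redundant acts, faithfulness, and anonymity. Once continuity is added, society's preferences are determined at every profile outside an explicit set of common utility profiles, and at no profile inside it. Hence the sixth axiom, no belief imposition, is not needed. With two agents or three outcomes, the characterization fails even under all six axioms. This answers both questions that Brandl left open. Our versions of the axioms follow from his, two of which have to be weakened for the function to satisfy them.

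---

Harsanyi (1955) proved that a Paretian society of expected utility maximizers, if it maximizes expected utility itself, evaluates lotteries by a weighted sum of utilities. His theorem does not identify the weights, and it does not survive disagreement about probabilities (Mongin, 1995). Dhillon and Mertens (1999) addressed the first difficulty. They used axioms that compare different profiles to obtain *relative utilitarianism*, which adds the utility functions after scaling them to the unit interval. Gilboa, Samet, and Schmeidler (2004) addressed the second. They imposed the Pareto principle only where beliefs agree and obtained linear aggregation of both beliefs and utilities.

Brandl (2021) joined these approaches. His function, *belief-averaging and relative utilitarianism* (BARU), pairs the relative utilitarian utility function with the mean belief. He derives it from restricted monotonicity, independence of redundant acts, faithfulness, no belief imposition, continuity, and anonymity. His theorem assumes at least three agents and four outcomes. It excludes common utility profiles, in which all utility functions are equal or opposite. He asks whether no belief imposition can be omitted, and whether two agents or three outcomes are enough.

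We answer the first question positively and the second negatively, and we strengthen the theorem in two further ways. First, continuity is not needed to determine the weights. The other four axioms yield BARU on all *diverse* profiles, where the agents have best and worst outcomes and their beliefs and utility functions satisfy a mild rank condition. Second, with continuity, we find the exact set of profiles at which the axioms leave any freedom. These *exceptional* profiles form a proper subset of the common utility profiles. Table 1 compares the results.

| | Continuity | No belief imposition | Profiles on which BARU is obtained |
|---|---|---|---|
| Brandl (2021) | assumed | assumed | all but the common utility profiles |
| Theorem 1(i) | not assumed | not assumed | all diverse profiles |
| Theorem 1(ii) | assumed | not assumed | all but the exceptional profiles (best possible) |

*Table 1. Each row also assumes restricted monotonicity, independence of redundant acts, faithfulness, anonymity, at least three agents, and at least four outcomes.*

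**Discussion of the axioms.** Restricted monotonicity lets a previously indifferent agent break society's ties between acts on whose probabilities the agent and society agree. It relates the weights used in different profiles, but it permits zero and negative weights on beliefs. Brandl excludes zero weights by no belief imposition and negative weights by continuity. Only then does he use independence of redundant acts, which says that society may disregard acts that add no new vectors of expected utilities.

We use independence of redundant acts first, and we apply it where it is most demanding. Suppose one agent is certain of an event and another is certain of its complement. An act can then serve each of them separately. So every set of outcomes that contains a best and a worst outcome for each agent makes all other outcomes redundant. In such profiles, weights on beliefs cannot be negative, and anonymity makes them equal. We then carry this conclusion to arbitrary beliefs with the help of a third agent.

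Sections 1 and 2 give the model and the axioms. Section 3 states the characterization, and Section 4 shows in which respects it is sharp. Sections 5 and 6 discuss related work and limitations. The appendix contains the proofs.

## 1. Preferences and Social Welfare Functions

We use the model of Brandl (2021). Let $(\Omega,\mathcal E)$ be a measurable space of **states**. A **belief** is a countably additive, non-atomic probability measure on it. The set $\Pi$ of beliefs is assumed to be non-empty. We write $d(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$. Two beliefs are **singular** if some event has probability 1 under one and probability 0 under the other.

The set $O$ of **outcomes** carries a sigma-algebra that contains all singletons. An **act** is a measurable map $f\colon\Omega\to O$, and $f_*\pi$ is its distribution under $\pi$. An act is **simple** if its range is finite. The act $xEy$ yields $x$ on $E$ and $y$ elsewhere. For a sigma-algebra $\mathcal E'\subset\mathcal E$ and $O'\subset O$, let $\mathcal A(\mathcal E',O')$ be the set of $\mathcal E'$-measurable acts with values in $O'$.

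Let $V$ be the space of bounded measurable functions on $O$ modulo constants, with norm $\|u\|=\sup u-\inf u$. Linear relations between utility functions always refer to $V$. We identify the unit sphere of $V$ with the set $\mathcal U$ of measurable functions with infimum 0 and supremum 1. Let $\mathcal U^*\subset\mathcal U$ consist of the functions that attain both values. If $O$ is finite, then $\mathcal U^*=\mathcal U$.

A pair $(\pi,u)\in\Pi\times\mathcal U$ ranks acts by $\int u\circ f\,d\pi$. Distinct pairs give distinct rankings, so we identify the set $\mathcal R$ of these preference relations with $\Pi\times\mathcal U$. It has the metric $d(\pi,\pi')+\sup|u-u'|$, which induces the topology that Brandl uses on $\mathcal R$ (see his Lemma 9). Adding complete indifference to $\mathcal R$ gives $\bar{\mathcal R}$.

The set $I$ of **agents** is finite. Unless stated otherwise, $|I|\ge3$ and $|O|\ge4$. In a **profile** $P\in\bar{\mathcal R}^I$, agent $i$ is **concerned** if its relation $\succcurlyeq_i$ lies in $\mathcal R$. We then write $(\pi_i,u_i)$ for that relation and $\mathbb E_i(f)=\int u_i\circ f\,d\pi_i$. The set of concerned agents is $I_P$, and we identify the profiles with $I_P=J$ with $\mathcal R^J$. Making $i$ completely indifferent turns $P$ into $P_{\sim i}$. The **image** of $P$ is the set of vectors $(\mathbb E_i(f))_{i\in I_P}$ as $f$ ranges over all acts.

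A **social welfare function** (SWF) is a map $\Phi\colon\bar{\mathcal R}^I\to\bar{\mathcal R}$. For $v,w\in\mathbb R^I_{++}$, let $\Phi^{v,w}(P)$ be represented by

$$\frac{\sum_{i\in I_P}v_i\pi_i}{\sum_{i\in I_P}v_i}\qquad\text{and}\qquad\sum_{i\in I_P}w_iu_i .$$

This is complete indifference if the second sum is zero in $V$. **BARU** is the case where all weights equal 1.

## 2. Axioms for Social Welfare Functions

**Restricted monotonicity.** For every $P$ and $i\in I_P$, some belief $\pi_{\sim i}$ representing $\Phi(P_{\sim i})$ has the following property. Suppose that $\Phi(P_{\sim i})$ is indifferent between $f$ and $g$, and that $f_*\pi_{\sim i}=f_*\pi_i$ and $g_*\pi_{\sim i}=g_*\pi_i$. Then $\Phi(P)$ ranks $f$ and $g$ as agent $i$ does.

A set $\mathcal A'=\mathcal A(\mathcal E',O')$ is **co-redundant** for $P$ if two conditions hold: for every act there is an act in $\mathcal A'$ that all agents find equally good, and the beliefs of the concerned agents are non-atomic on $\mathcal E'$. We say that $\mathcal A'$ **links** $P$ and $P'$ if it is co-redundant for both and each agent ranks $\mathcal A'$ in the same way in both.

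**Independence of redundant acts.** If $\mathcal A'$ links $P$ and $P'$, then $\Phi(P)$ and $\Phi(P')$ agree on $\mathcal A'$.

**Faithfulness.** If $I_P=\emptyset$, then $\Phi(P)$ is complete indifference. If $I_P=\{i\}$, then $\Phi(P)$ is $\succcurlyeq_i$.

**Anonymity.** Permuting the agents leaves $\Phi(P)$ unchanged.

**Continuity.** For all $J\subset I$ and all acts $f,g$, the set of profiles in $\mathcal R^J$ at which society strictly prefers $f$ to $g$ is open in $\mathcal R^J$.

**No belief imposition.** Let $i\in I_P$, and suppose that neither $\Phi(P)$ nor $\Phi(P_{\sim i})$ is complete indifference. If the belief of $\Phi(P_{\sim i})$ differs from $\pi_i$, then so does the belief of $\Phi(P)$.

BARU satisfies all six axioms (Lemma 4).

**Remark 1** (Relation to the original formulations). We depart from Brandl's wording in three places, all concerning complete indifference.

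His restricted monotonicity refers to *every* belief representing $\Phi(P_{\sim i})$. It therefore requires that $\Phi(P)$ be $\succcurlyeq_i$ whenever $\Phi(P_{\sim i})$ is complete indifference. BARU violates this when three agents are concerned, $u_2=1-u_1$, and $\pi_3\ne(\pi_1+\pi_2)/2$. We keep the requirement only when $i$ is the sole concerned agent, and we list it under faithfulness.

His continuity refers to a topology in which the only neighborhood of complete indifference is $\bar{\mathcal R}$. If only $i$ is concerned in $P$, then every neighborhood of $P$ contains all profiles in which $i$ has the same preferences. So BARU is not continuous at $P$ in that sense. We require continuity only for a fixed set of concerned agents.

Our restricted monotonicity and continuity follow from his. Our faithfulness follows from his faithfulness and restricted monotonicity. Thus the implications from axioms to representations proved below also hold with his wording.

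## 3. Characterization of Belief-Averaging and Relative Utilitarianism

Call a finite family of non-zero vectors **spread** if any two of its members are linearly independent and, in case it has at least three members, its span has dimension at least three. A profile has **diverse utilities** if $(u_i)_{i\in I_P}$ is a spread family of elements of $\mathcal U^*$. It is **diverse** if, in addition, $(\pi_i)_{i\in I_P}$ is spread in the space of signed measures. Diverse profiles are dense in each $\mathcal R^J$ (Lemma 10). For finite $O$, they also form an open set.

The proof begins with two concerned agents whose beliefs are singular and who share a best and a worst outcome. Independence of redundant acts shows that their relative weights are constant on this class. Restricted monotonicity implies that the weight of $i$ relative to $j$ is the product of the weights of $i$ relative to $k$ and of $k$ relative to $j$, as long as both factors are positive and finite. This identity lets us drop the shared outcomes and, with a second use of independence of redundant acts, the singularity of beliefs. An induction then covers larger sets of concerned agents.

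For utility functions, three axioms suffice.

**Proposition 1.** *Let $\Phi$ satisfy restricted monotonicity, independence of redundant acts, and faithfulness. Then there is $w\in\mathbb R^I_{++}$ such that $\sum_{i\in I_P}w_iu_i$ is a utility function for $\Phi(P)$ whenever $P$ has diverse utilities.*

For beliefs, we must also exclude zero weights in the initial class of profiles. Either of two axioms does so.

**Proposition 2.** *Let $\Phi$ satisfy the axioms of Proposition 1 and either anonymity or no belief imposition. Then there are $v,w\in\mathbb R^I_{++}$ such that $\Phi=\Phi^{v,w}$ on all diverse profiles. Under anonymity, all weights can be taken to be 1.*

Continuity serves only to reach the remaining profiles. A **common utility profile** is one in which all agents are concerned and, for some $u\in\mathcal U$, each $u_i$ equals $u$ or $1-u$. Its **margin** is the absolute difference between the numbers of agents of the two kinds. Its beliefs are **connected** if the graph on $I$ that joins agents with non-singular beliefs is connected. A profile is **exceptional** if it is a common utility profile with connected beliefs and margin at least two.

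**Proposition 3.** *Let $\Phi$ satisfy restricted monotonicity, independence of redundant acts, and continuity, and let it agree with $\Phi^{v,w}$ on all diverse profiles. If $\Phi(P)\ne\Phi^{v,w}(P)$, then*

1. *$\Phi(P)$ is complete indifference,*
2. *$P$ is a common utility profile with connected beliefs, and*
3. *$\sum_jw_ju_j$ differs from $0$ and from every $w_iu_i$.*

Together, Propositions 2 and 3 give the main result.

**Theorem 1.** *Let $|I|\ge3$ and $|O|\ge4$, and let $\Phi$ satisfy restricted monotonicity, independence of redundant acts, faithfulness, and anonymity.*

*(i) $\Phi$ agrees with BARU on all diverse profiles.*

*(ii) If $\Phi$ is also continuous, it agrees with BARU on all profiles that are not exceptional. At an exceptional profile, it agrees with BARU or yields complete indifference.*

**Remark 2** (Common utility profiles). Part (ii) determines society's preferences at all common utility profiles with margin at most one or with disconnected beliefs. In particular, the function that is completely indifferent on all common utility profiles, which appears in Brandl's Remark 1, does not satisfy the axioms. Theorem 2 shows that some exception is nevertheless needed.

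**Remark 3** (Uniqueness on all profiles). In his Remark 4, Brandl strengthens restricted monotonicity so that a weak (strict) preference of $i$ for $f$ carries over to society whenever $\Phi(P_{\sim i})$ weakly prefers $f$ to $g$ and the conditions on distributions hold. BARU satisfies this version. It excludes complete indifference at exceptional profiles: apply it to an agent in the majority and two constant acts. With this version, the five axioms of Theorem 1(ii) have BARU as their only solution on the full domain.

## 4. Sharpness and Independence of the Axioms

**Theorem 2.** *(i) For every exceptional profile, some SWF satisfies all six axioms and differs from BARU at that profile.*

*(ii) Suppose that $|I|=2$ and $|O|\ge3$, or that $|O|=3$ and $|I|\ge2$. Then some SWF satisfies all six axioms and differs from BARU at a diverse profile.*

Functions 1–3 below prove the theorem. We use two facts from the appendix, which hold for any numbers of agents and outcomes.

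- Linked profiles have the same image, the same beliefs on $\mathcal E'$, and the same utilities on $O'$ (Lemma 2).
- If beliefs are averaged, restricted monotonicity amounts to the following: society's utility function at $P$ is a linear combination of that at $P_{\sim i}$ and $u_i$, with a positive coefficient on $u_i$ (Lemma 3).

Functions 1–4 average the beliefs of the concerned agents whenever society is not completely indifferent. Hence they satisfy no belief imposition. They are also faithful and anonymous.

**Function 1** (Indifference at exceptional profiles). For $\varepsilon>0$, let $D_\varepsilon$ be the set of common utility profiles with margin at least two for which the graph with edges $\{i,j\}$ such that $d(\pi_i,\pi_j)\le1-\varepsilon$ is connected. Society is completely indifferent on $D_\varepsilon$ and follows BARU elsewhere.

Every exceptional profile lies in some $D_\varepsilon$, and BARU is not completely indifferent there. The set $D_\varepsilon$ is closed in $\mathcal R^I$, which gives continuity. If $P\in D_\varepsilon$, the condition on the margin makes society's utility function at $P_{\sim i}$ a non-zero multiple of $u_i$. So restricted monotonicity holds. By Lemma 11, a profile linked to a member of $D_\varepsilon$ lies in $D_\varepsilon$. This gives independence of redundant acts.

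**Function 2** (Weights that depend on the image). Society's utility function is $\sum_{i\in I_P}m_iu_i$, where

$$m_i=\sup_f\Big(\mathbb E_i(f)+\sum_{j\in I_P}\mathbb E_j(f)\Big).$$

The weights are positive, continuous on each $\mathcal R^J$, and determined by the image. Hence continuity and independence of redundant acts hold. If $|I|=2$, restricted monotonicity holds as well.

Let $|O|\ge3$, and let only agents 1 and 2 be concerned, with $u_1=\mathbf 1_{\{x\}}$ and $u_2=\frac12\mathbf 1_{\{x\}}+\mathbf 1_{\{y\}}$. If their beliefs are equal, then $m_1=5/2$ and $m_2=2$. If their beliefs are distinct but close, the profile is diverse and still $m_1\neq m_2$. So the function differs from BARU there.

**Function 3** (Addition in distorted coordinates). Let $|O|=3$, so that $V$ is a plane. The function $\theta(t)=3t^2-2t^3$ is an increasing bijection of $[0,1]$ with $\theta(1-t)=1-\theta(t)$. Define $H(\lambda u)=\lambda\,(\theta\circ u)$ for $\lambda\ge0$ and $u\in\mathcal U$. Society's utility function is

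$$H^{-1}\Big(\sum_{i\in I_P}H(u_i)\Big).$$

The map $H$ is a homeomorphism of $V$, which gives continuity. It commutes with multiplication by all real scalars and preserves the ranking of the three outcomes.

For restricted monotonicity, let $\xi$ be the value of the displayed expression at $P_{\sim i}$. Its value at $P$ is $\xi'=H^{-1}(H(\xi)+H(u_i))$. If $\xi=0$, then $\xi'=u_i$. If $\xi\ne0$ and $u_i\in\mathbb R\xi$, then $\xi'\in\mathbb R\xi$, and the coefficient on $u_i$ can be chosen positive. Otherwise, $H(\xi')$ and $H(u_i)$ lie in the same component of $V\setminus\mathbb RH(\xi)$. So $\xi'$ and $u_i$ lie in the same component of $V\setminus\mathbb R\xi$, as required.

Now let two profiles be linked by $\mathcal A(\mathcal E',O')$. Their mean beliefs agree on $\mathcal E'$. If $O'=O$, society has the same utility function at both. If $O'=\{x,y\}$, the sums $\sum_i\theta\circ u_i$ agree on $O'$, so society ranks $x$ and $y$ alike at both. This ranking and the belief determine its preferences over $\mathcal A(\mathcal E',O')$. The case $|O'|=1$ is trivial. Thus independence of redundant acts holds.

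Finally, take two concerned agents with distinct beliefs and utility functions $(1,0,0)$ and $(1,0,\frac12)$. BARU gives $(1,0,\frac14)$, and the present function gives $(1,0,\theta^{-1}(\frac14))$. These differ because $\theta(\frac14)=\frac5{32}$.

**Function 4** (Discontinuous weights). Weight each $u_i$ by the number of agents whose preferences equal those of $i$. This is a variant of Brandl's Function 5. Alternatively, for infinite $O$, give $u_i$ weight 1 if it attains its supremum and weight 2 otherwise.

In both cases, an agent who becomes concerned adds a positive multiple of $u_i$ to the sum. The weights are also determined by the image. So the four axioms of Theorem 1(i) hold. The first variant shows that part (ii) needs continuity. The second shows that the requirement $u_i\in\mathcal U^*$ cannot be removed from part (i).

None of the four axioms common to both parts of Theorem 1 can be omitted. As in Brandl's Section 4, this is shown by the following functions:

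- Function 2, for restricted monotonicity;
- averaged beliefs with utility weights $1+u_i(x_0)$ for a fixed outcome $x_0$, for independence of redundant acts;
- BARU with one additional fixed concerned agent, for faithfulness;
- $\Phi^{v,w}$ with unequal weights, for anonymity.

Each is continuous, satisfies the other three axioms by Lemmas 2 and 3, and differs from BARU at a diverse profile.

## 5. Related Literature

The closest work is Brandl (2021), from which we take the model, the axioms, and several tools. He applies independence of redundant acts to sigma-algebras on which two beliefs agree, to conditional beliefs, and to sets of three outcomes. Lemmas 6 and 7 adapt these devices. What we add is the route through singular beliefs, which needs no prior representation with positive weights, together with the analysis of common utility profiles and the counterexamples in Theorem 2. Function 2 is in the spirit of his Function 1, which he adapts from Dhillon and Mertens (1999). Lemma 3 is essentially the two-agent case of the theorem of Gilboa et al. (2004).

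Deriving weights from the consistency of overlapping groups, as in Lemma 5 and the induction in Appendix B.2, is an established method. Besides Brandl, it is used by Dhillon (1998), Billot et al. (2005), and Baucells and Shapley (2008). Dhillon studies relative utilitarianism under risk with an extended Pareto axiom and without continuity; Börgers and Choo (2017) give a counterexample to one of her theorems. Hamze Bajgiran and Owhadi (2021) show, under a richness condition, that allowing zero weights in such an averaging property leads to hierarchical rules.

Sprumont (2019) and Peitler and Schlag (2026) use stronger independence axioms. Roughly, these allow any alternative to be disregarded that leaves every agent's utility range unchanged. Sprumont characterizes the sum of normalized subjective expected utilities, which need not be a subjective expected utility. Peitler and Schlag characterize relative utilitarianism under risk, without continuity, for $n$ agents and at least $2n+4$ alternatives. They also show that independence of redundant alternatives would not suffice in their system. Our proof uses the fact that, for singular beliefs, redundancy reduces to a condition on ranges of this kind.

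## 6. Discussion

**The domain of beliefs.** Theorem 1 applies to profiles in which the agents agree on the null events. Its proof, however, passes through profiles with singular beliefs. We make no claim about functions that are defined only for identical or mutually absolutely continuous beliefs.

**What remains undetermined.** With continuity, Theorems 1 and 2 identify exactly the profiles at which the axioms determine society's preferences. Without continuity, diversity is sufficient, but we do not claim that it is necessary. Nor do we classify the ways of aggregating beliefs that remain possible when both anonymity and no belief imposition are dropped.

## APPENDIX: Proofs

We write $\psi(P)\in\mathcal U\cup\{0\}$ for the utility function of $\Phi(P)$. If $\psi(P)\ne0$, we write $\phi(P)$ for its belief.

We use the theorem of Lyapunov (1940) in the following form. Let $\mu_1,\dots,\mu_k$ be finite non-atomic measures on a sigma-algebra, and let $h$ be measurable with values in $[0,1]$. Then some measurable set $E$ satisfies $\mu_l(E)=\int h\,d\mu_l$ for all $l$.

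Hence any event can be divided in prescribed proportions under finitely many beliefs at once. In particular, each finitely supported lottery on $O$ is induced by one simple act under all of these beliefs.

**Lemma 1.** *Let $\pi,\pi',\pi''$ be non-atomic probability measures on a sigma-algebra $\mathcal E'\subset\mathcal E$.*

*(a) If $\pi(E)=\pi'(E)=\frac12$ always implies $\pi''(E)=\frac12$, then $\pi''$ is an affine combination of $\pi$ and $\pi'$.*

*(b) On some sub-sigma-algebra, $\pi$ and $\pi'$ coincide and are non-atomic.*

*(c) Suppose that $(\pi,u)$ and $(\pi',u')$ rank the simple acts in $\mathcal A(\mathcal E',O')$ alike, and that $u$ is not constant on $O'$. Then $\pi=\pi'$, and $u'$ is a positive affine transformation of $u$ on $O'$.*

*Proof.* (a) Let $h$ be bounded and measurable with $\int h\,d\pi=\int h\,d\pi'=0$. Applying Lyapunov's theorem to all three measures and to $\frac12+\varepsilon h$, for small $\varepsilon>0$, gives $\int h\,d\pi''=0$. So $\pi''$ is a linear combination of $\pi$ and $\pi'$. Evaluating at $\Omega$ shows that the coefficients sum to 1.

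(b) This is Brandl's Lemma 11. Halve $\Omega$ under both measures, halve each part again, and continue. The measures agree on the resulting algebra, and hence on the sigma-algebra it generates. They are non-atomic there, since it contains finite partitions into events of arbitrarily small probability.

(c) Choose $x,y\in O'$ with $u(x)>u(y)$. Comparing $xEy$ with $yEx$ shows that $\pi(E)=\frac12$ implies $\pi'(E)=\frac12$. By (a), $\pi'=\pi$. So $u$ and $u'$ rank all finitely supported lotteries on $O'$ alike, which gives the claim. ∎

**Lemma 2.** *Let $\mathcal A'=\mathcal A(\mathcal E',O')$ link $P$ and $P'$. Then $I_P=I_{P'}$. For each concerned agent, $u_i$ has infimum 0 and supremum 1 on $O'$, $u_i=u_i'$ on $O'$, and $\pi_i=\pi_i'$ on $\mathcal E'$. The two profiles have the same image.*

*Proof.* By co-redundancy, each agent's expected utility has the same range on $\mathcal A'$ as on the set of all acts. So an agent is concerned exactly when it is not indifferent on $\mathcal A'$, and then $u_i$ and $u_i'$ have infimum 0 and supremum 1 on $O'$. Lemma 1(c) gives the two equalities. Expected utilities therefore agree on $\mathcal A'$, and $\mathcal A'$ generates both images. ∎

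### A. Implications of Restricted Monotonicity

**Lemma 3.** *Restricted monotonicity holds if and only if, for all $P$ and $i\in I_P$:*

1. *$\psi(P)=\alpha\psi(P_{\sim i})+\beta u_i$ for some $\alpha\in\mathbb R$ and $\beta>0$;*
2. *if $\psi(P)$ and $\psi(P_{\sim i})$ are non-zero, then $\phi(P)$ is an affine combination of $\phi(P_{\sim i})$ and $\pi_i$.*

*Proof.* Assume the axiom, and let $\pi_{\sim i}$ be the belief it provides. Suppose that $\psi(P)\ne0$, and take outcomes $x,y$ between which $\Phi(P)$ is not indifferent. If $\pi_{\sim i}(E)=\pi_i(E)=\frac12$, the axiom makes $\Phi(P)$ indifferent between $xEy$ and $yEx$. Hence $\phi(P)(E)=\frac12$. By Lemma 1(a), $\phi(P)$ is an affine combination of $\pi_{\sim i}$ and $\pi_i$. This proves (2).

Consequently, if an act induces the same lottery under $\pi_{\sim i}$ and $\pi_i$, then $\Phi(P)$ evaluates it by the expectation of $\psi(P)$ under that lottery. This is trivially true also when $\psi(P)=0$.

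Regard the elements of $V$ as linear functionals on the finitely supported signed measures on $O$ of total mass zero. Each such measure is a multiple of a difference of two lotteries. By Lyapunov's theorem and the axiom, $\psi(P)$ and $u_i$ have the same sign at every point of the kernel of $\psi(P_{\sim i})$. So $\psi(P)-\beta u_i$ vanishes on this kernel for some $\beta>0$. This proves (1).

Conversely, assume (1) and (2). If $\psi(P_{\sim i})=0$, then $\psi(P)=u_i$, and we take $\pi_{\sim i}=\phi(P)$. Otherwise, we take $\pi_{\sim i}=\phi(P_{\sim i})$. In both cases, some belief representing $\Phi(P)$ is an affine combination of $\pi_{\sim i}$ and $\pi_i$. For $f,g$ as in the axiom, the difference in society's expected utilities is then $\beta(\mathbb E_i(f)-\mathbb E_i(g))$. ∎

**Lemma 4.** *Each $\Phi^{v,w}$ satisfies all axioms except possibly anonymity. BARU satisfies all six.*

*Proof.* Lemmas 2 and 3 give independence of redundant acts and restricted monotonicity. The weighted mean and the weighted sum are continuous on each $\mathcal R^J$, which gives continuity. No belief imposition holds because all $v_i$ are positive. Faithfulness, and anonymity for equal weights, are immediate. ∎

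For the rest of this section and in Appendix B, let $\Phi$ satisfy the three axioms of Proposition 1.

Let $a=(\pi,u)$ and $b=(\pi',u')$ be elements of $\Pi\times\mathcal U^*$ with $u,u'$ linearly independent. Consider the profile in which $i$ has $a$, $j$ has $b$, and nobody else is concerned. By faithfulness and Lemma 3, applied to both agents, society's utility function is a positive multiple of $ru+u'$ for a unique $r>0$. Call this number $r_{ij}(a,b)$. If $\pi\ne\pi'$, society's belief is $t\pi+(1-t)\pi'$ for a unique real $t$. In that case, put

$$\rho_{ij}(a,b)=\frac t{1-t}\in\mathbb R\cup\{\infty\}.$$

We treat both ratios at once and let $q$ stand for $r$ or $\rho$. A pair or triple in $\Pi\times\mathcal U^*$ is **admissible** if its utility functions are linearly independent and, when $q=\rho$, so are its beliefs. Note that $q_{ji}(b,a)=1/q_{ij}(a,b)$.

**Lemma 5.** *Let $i,j,k$ be distinct, and let $(a,b,c)$ be admissible. If $q_{ik}(a,c)$ and $q_{kj}(c,b)$ lie in $(0,\infty)$, then*

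$$q_{ij}(a,b)=q_{ik}(a,c)\,q_{kj}(c,b).$$

*Proof.* Let $P$ assign $a,b,c$ to $i,j,k$ and complete indifference to everyone else. By Lemma 3, $\psi(P)$ is a linear combination of the three utility functions with positive coefficients. So it is non-zero, and $\phi(P)$ is an affine combination of the three beliefs.

Let $\gamma_i,\gamma_j,\gamma_k$ be the coefficients of $\psi(P)$ if $q=r$, and those of $\phi(P)$ if $q=\rho$. By Lemma 3 and linear independence, the coefficients of any two agents are a common multiple, possibly zero, of their coefficients in the profile where only these two are concerned. The hypothesis therefore implies that if one of the three coefficients vanishes, all do. This is impossible, so none vanishes. The three ratios in the statement are then $\gamma_i/\gamma_j$, $\gamma_i/\gamma_k$, and $\gamma_k/\gamma_j$. ∎

### B. Implications of Independence of Redundant Acts

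#### B.1. Two Concerned Agents

We first show that one agent's belief can be changed on an event that the other agent considers null.

**Lemma 6.** *Let $a=(\pi,u)$, $\tilde a=(\tilde\pi,u)$, and $b=(\pi',u')$, with $(a,b)$ and $(\tilde a,b)$ admissible. Suppose that $\pi'(S)=1$ and that $\pi$ and $\tilde\pi$ agree on all events contained in $S$. Then $q_{ij}(a,b)=q_{ij}(\tilde a,b)$.*

*Proof.* Let $\lambda=\pi(S^c)=\tilde\pi(S^c)$. If $\lambda=0$, then $a=\tilde a$, so assume $\lambda>0$. By Lemma 1(b), the conditional beliefs $\pi(\cdot\mid S^c)$ and $\tilde\pi(\cdot\mid S^c)$ coincide and are non-atomic on some sigma-algebra $\mathcal G$. Put

$$\mathcal E'=\{E\in\mathcal E: E\setminus S=G\setminus S\text{ for some }G\in\mathcal G\}.$$

This is a sigma-algebra that contains all events inside $S$. On it, $\pi$ and $\tilde\pi$ coincide, and $\pi,\tilde\pi,\pi'$ are non-atomic.

Given an act $f$, choose $G\in\mathcal G$ with $\pi(G\mid S^c)=\lambda^{-1}\int_{S^c}u\circ f\,d\pi$. Let $g$ equal $f$ on $S$, a best outcome for $u$ on $G\setminus S$, and a worst outcome for $u$ elsewhere. Then $g$ is $\mathcal E'$-measurable, and both $a$ and $b$ are indifferent between $f$ and $g$. The same construction works for $\tilde a$ and $b$. So $\mathcal A(\mathcal E',O)$ links the two profiles, and society ranks this set alike at both.

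Each of the two social beliefs is absolutely continuous on $\mathcal E'$ with respect to $\pi+\pi'$, and hence non-atomic there. By Lemma 1(c), the two social utility functions coincide, so $r$ is unchanged. The two social beliefs also agree on $S^c$. Since $t\pi+(1-t)\pi'$ and $t\tilde\pi+(1-t)\pi'$ both give this event probability $t\lambda$, the value of $t$ is unchanged, and so is $\rho$. ∎

For distinct outcomes $x,y$, define the **face**

$$F_{xy}=\{u\in\mathcal U:u(x)=1,\ u(y)=0\}.$$

Faces are convex and cover $\mathcal U^*$. Distinct members of a face are linearly independent. Each face contains three linearly independent functions, namely the indicators of $\{x\}$, $\{x,z\}$, and $\{x,z'\}$ for distinct $z,z'\notin\{x,y\}$.

Two faces are **neighbors** if their index pairs differ in exactly one position. Since $|O|\ge4$, neighbors share at least two functions. Any two faces are joined by a chain of neighbors.

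**Lemma 7.** *Fix singular beliefs $\pi,\pi'$ and distinct agents $i,j$. Then $q_{ij}((\pi,u),(\pi',u'))$ has the same value for all pairs of distinct functions $u,u'$ that lie in a common face.*

*Proof.* First consider two pairs in $F_{xy}$ that take the same values at some outcome $z$ with $u(z)\ne u'(z)$. We claim that $\mathcal A(\mathcal E,\{x,y,z\})$ links the two profiles. Let $\pi(S)=1$ and $\pi'(S)=0$. Given an act $f$, choose $E\subset S$ and $E'\subset S^c$ with $\pi(E)=\mathbb E_i(f)$ and $\pi'(E')=\mathbb E_j(f)$. Both agents are indifferent between $f$ and $x(E\cup E')y$. This proves the claim.

Society strictly prefers $x$ to $y$ at both profiles. By Lemma 1(c), its beliefs coincide, so $\rho$ is the same for both pairs. Its utility functions equal 1 at $x$ and 0 at $y$, so they also agree at $z$. The value there is $(ru(z)+u'(z))/(r+1)$, which determines $r$.

Next, let $(u,u')$ and $(\tilde u,\tilde u')$ be any two pairs of distinct functions in $F_{xy}$. Choose $z$ and $z'$ with $u(z)\ne u'(z)$ and $\tilde u(z')\ne\tilde u'(z')$. If $z\ne z'$, give the first pair the values of the second at $z'$. The resulting pair matches the first at $z$ and the second at $z'$, so all three have the same $q$. If $z=z'$, first modify $(u,u')$ so that its members also differ at a fourth outcome. This leaves $q$ unchanged and reduces the claim to the previous case.

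So $q$ is constant on the pairs in each face. Neighbors share such a pair, and hence the constant does not depend on the face. ∎

The next lemma is the central step.

**Lemma 8.** *Let $q=r$, or let $q=\rho$ and assume anonymity or no belief imposition. Then there is $\kappa\in\mathbb R^I_{++}$ such that $q_{ij}(a,b)=\kappa_i/\kappa_j$ for all $i\ne j$ and all admissible $(a,b)$. Under anonymity, $\kappa$ is constant.*

*Proof.* **Step 1: all singular pairs of beliefs give the same ratio.** By Lemma 6, either belief in a singular pair can be replaced without changing $q$, provided that the pair stays singular. Let $(\pi,\pi')$ and $(\tilde\pi,\tilde\pi')$ be singular pairs, and choose an event $A$ with probability $\frac12$ under all four beliefs. Each arrow in

$$(\pi,\pi')\to\big(\pi(\cdot\mid A),\pi'(\cdot\mid A^c)\big)\to\big(\tilde\pi(\cdot\mid A),\tilde\pi'(\cdot\mid A^c)\big)\to(\tilde\pi,\tilde\pi')$$

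consists of two such replacements. So for singular beliefs, $q_{ij}$ is a function $Q_{ij}(u,u')$ of the utility functions alone.

**Step 2: the weights.** By Lemma 7, $Q_{ij}$ has a constant value $\kappa_{ij}$ on pairs in a common face, and $\kappa_{ji}=1/\kappa_{ij}$. If $q=r$, then $\kappa_{ij}\in(0,\infty)$. If $q=\rho$, then $\kappa_{ij}\in[0,\infty]$, because for singular beliefs $t$ is society's probability of an event. No belief imposition excludes the values $0$ and $\infty$. Anonymity gives $\kappa_{ij}=\kappa_{ji}$, and hence $\kappa_{ij}=1$.

In all cases, the constants are positive and finite. Conditioning a belief on three disjoint events gives three pairwise singular beliefs. Combine these with three linearly independent functions from one face. Lemma 5 then gives $\kappa_{ij}=\kappa_{ik}\kappa_{kj}$ for distinct $i,j,k$. Fix an agent $1$, and put $\kappa_1=1$ and $\kappa_i=\kappa_{i1}$ for $i\ne1$. Then $\kappa_{ij}=\kappa_i/\kappa_j$.

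Call an admissible pair $(a,b)$ *good* if $q_{ij}(a,b)=\kappa_i/\kappa_j$ for all $i\ne j$. This relation is symmetric. Since a third agent is always available, Lemma 5 gives:

$$\text{if }(a,b,c)\text{ is admissible and }(a,c),(c,b)\text{ are good, then }(a,b)\text{ is good.}\tag{T}$$

**Step 3: singular beliefs and arbitrary utility functions.** Call a linearly independent pair $(u,u')$ in $\mathcal U^*$ good if it is good when combined with singular beliefs. By Step 1, the choice of these beliefs does not matter. Using three pairwise singular beliefs, we can apply (T) to any linearly independent triple of utility functions.

Fix $u\in\mathcal U^*$. Say that $u$ *reaches* a face $F$ if $(u,\tilde u)$ is good for some $\tilde u\in F$. We claim that $(u,u')$ is then good for every $u'\in F$ that is independent of $u$.

If $u'\notin\operatorname{span}(u,\tilde u)$, this follows from (T), since $(\tilde u,u')$ is good by Step 2. Otherwise, choose $\hat u\in F$ outside $\operatorname{span}(u,\tilde u)=\operatorname{span}(u,u')$. The first case shows that $(u,\hat u)$ is good. It then applies again with $\hat u$ in place of $\tilde u$, which proves the claim.

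Now $u$ reaches each face that contains it. If $u$ reaches $F$, then it reaches every neighbor of $F$, because one of two functions shared by the two faces is independent of $u$. So $u$ reaches all faces. Hence every admissible pair with singular beliefs is good.

**Step 4: arbitrary beliefs.** Let $a=(\pi,u)$ and $b=(\pi',u')$ form an admissible pair, and choose $\hat u\in\mathcal U^*$ outside $\operatorname{span}(u,u')$. We treat three cases of increasing generality.

*Case 1: some belief $\sigma$ is singular to both $\pi$ and $\pi'$.* With $c=(\sigma,\hat u)$, the triple $(a,b,c)$ is admissible. By Step 3 and (T), $(a,b)$ is good.

*Case 2: some belief $\sigma$ is singular to $\pi'$.* Let $\pi'(S)=1$ and $\sigma(S)=0$. If $\pi(S)=1$, Case 1 applies. Otherwise, choose $T\subset S^c$ with $\pi(T)=\pi(S^c)/2$, and define

$$\tilde\pi(E)=\pi(E\cap S)+2\pi(E\cap T).$$

Then $\tilde\pi\ne\pi'$, and the belief $\pi(\cdot\mid S^c\setminus T)$ is singular to both $\tilde\pi$ and $\pi'$. So $((\tilde\pi,u),b)$ is good by Case 1. By Lemma 6, $(a,b)$ is good.

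*Case 3: no restriction.* Condition $\pi$ on each cell of a partition into three events of probability $\frac13$. The resulting beliefs are pairwise singular, and hence linearly independent. So one of them, say $\sigma$, lies outside $\operatorname{span}(\pi,\pi')$. With $c=(\sigma,\hat u)$, the triple $(a,b,c)$ is admissible. Some belief is singular to $\sigma$, so $(a,c)$ and $(b,c)$ are good by Case 2. By (T), $(a,b)$ is good. ∎

#### B.2. More Concerned Agents

**Lemma 9.** *Let $(\xi_i)_{i\in J}$ be spread, with $|J|\ge3$ and sum $s$. Call an index removable if the family is still spread without it. Call an index $k$ critical if it is not removable or if $s=\xi_k$.*

*(a) At most one index is critical.*

*(b) If $s\ne0$, then for every $k\in J$ there are removable $i,j\in J\setminus\{k\}$ such that $s,\xi_i,\xi_j$ are linearly independent.*

*Proof.* If $|J|=3$, the vectors are linearly independent, and both claims are immediate. So let $|J|\ge4$.

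Suppose that some $l$ is not removable. Then the other vectors span a plane that contains neither $\xi_l$ nor $s$, and any two of them span this plane. Hence every $i\ne l$ is removable and satisfies $s\ne\xi_i$. This gives (a), and any two indices outside $\{k,l\}$ satisfy (b).

Suppose that every index is removable. At most one vector equals $s$, which gives (a). The vectors other than $\xi_k$ span a space of dimension at least three. So two of them are linearly independent modulo $s$, which gives (b). ∎

*Proof of Proposition 1.* Let $w$ be the vector that Lemma 8 provides for $q=r$. Let $P$ have diverse utilities, and put $\xi_i=w_iu_i$ and $s=\sum_{i\in I_P}\xi_i$. We show by induction on $|I_P|$ that $\psi(P)$ is a positive multiple of $s$. Faithfulness and Lemma 8 cover $|I_P|\le2$.

Let $|I_P|\ge3$. For each removable $i$, the induction hypothesis and Lemma 3 give

$$\psi(P)=\alpha_i(s-\xi_i)+\beta_i\xi_i\qquad\text{with }\beta_i>0.$$

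If $s=0$, then $\psi(P)$ is a multiple of $\xi_i$ for at least two indices $i$, so $\psi(P)=0$. If $s\ne0$, take $i,j$ as in Lemma 9(b). Then $\psi(P)$ lies in $\operatorname{span}(s,\xi_i)\cap\operatorname{span}(s,\xi_j)=\mathbb Rs$. Comparing coefficients in the basis $(s-\xi_i,\xi_i)$ gives $\psi(P)=\beta_is$. ∎

*Proof of Proposition 2.* Let $w$ be as above, and let $v$ be the vector that Lemma 8 provides for $q=\rho$. Both are constant under anonymity. Let $P$ be diverse with $\psi(P)\ne0$, and put $m=\sum_{i\in I_P}v_i\pi_i$. In view of Proposition 1, it suffices to show that $\phi(P)$ is a multiple of $m$. We use induction on $|I_P|$. Faithfulness and Lemma 8 again cover $|I_P|\le2$.

Let $|I_P|\ge3$. Let $k$ be the critical index of $(w_iu_i)_{i\in I_P}$, or any concerned agent if there is none. Apply Lemma 9(b) to $(v_i\pi_i)_{i\in I_P}$ and $k$ to obtain $i$ and $j$. These agents are removable for the beliefs and not critical for the utility functions. So $P_{\sim i}$ and $P_{\sim j}$ are diverse, and by Proposition 1 society is not completely indifferent at either. The induction hypothesis and Lemma 3 give

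$$\phi(P)\in\operatorname{span}(m,\pi_i)\cap\operatorname{span}(m,\pi_j)=\mathbb Rm .$$

This completes the induction. ∎

### C. Implications of Continuity

**Lemma 10.** *Diverse profiles are dense in each $\mathcal R^J$.*

*Proof.* Truncating a utility function at $\varepsilon$ and $1-\varepsilon$ and normalizing it shows that $\mathcal U^*$ is dense in $\mathcal U$. Each face is a convex set that lies in no subspace of dimension two, and the same is true of $\Pi$. In such a set, the complement of a subspace of dimension at most two is open and dense. So is the complement of finitely many such subspaces. We can therefore perturb the agents one at a time, so that each belief and each utility function avoids all spans of at most two of its predecessors. ∎

*Proof of Proposition 3.* Write $s(P)=\sum_{i\in I_P}w_iu_i$.

**Step 1: if $\psi(P)\ne0$ and $s(P)\ne0$, then $\Phi(P)=\Phi^{v,w}(P)$.** Let $W$ and $W'$ be the expected utility functionals of $\Phi(P)$ and $\Phi^{v,w}(P)$. Suppose that $W(f)>W(g)$. By continuity, $\Phi^{v,w}$ strictly prefers $f$ to $g$ at all diverse profiles close to $P$. By Lemma 10, $W'(f)\ge W'(g)$.

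The set of pairs $(W(f),W'(f))$ for simple acts $f$ is convex. Indeed, two simple acts can be mixed by dividing each cell of their common partition in the same proportions under both beliefs. By the previous paragraph, this set contains no two points that the coordinates order in strictly opposite ways. So it has empty interior and lies on a line. Neither coordinate is constant, so the line has positive slope. Lemma 1(c) now gives the claim.

**Step 2: if $\psi(P)\ne0$, then $s(P)\ne0$.** Suppose instead that $s(P)=0$. The profile with no concerned agent is diverse, so $I_P\neq\emptyset$. Let society strictly prefer the outcome $x$ to $y$, and put $\delta(u)=u(x)-u(y)$. Some concerned agent $i$ has $\delta(u_i)\ge0$. Since $\dim V\ge3$, there is $h\in\ker\delta$ that is independent of $u_i$.

For each $\varepsilon>0$, the triangle inequality lets us choose a sign such that $\|u_i\pm\varepsilon h\|\ge1$. Let $u_i'$ be this vector divided by its norm, and let $P'$ be obtained by substituting it for $u_i$. Then

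$$s(P')=w_i(u_i'-u_i)\ne0\qquad\text{and}\qquad\delta(s(P'))\le0.$$

For small $\varepsilon$, continuity implies that society still strictly prefers $x$ to $y$ at $P'$. This contradicts Step 1.

Steps 1 and 2 show that $\Phi$ agrees with $\Phi^{v,w}$ wherever $\psi\neq0$. From now on, fix $P$ with $\Phi(P)\ne\Phi^{v,w}(P)$. Then $\psi(P)=0$ and $s=s(P)\ne0$.

**Step 3: $P$ is a common utility profile, and $s\ne w_iu_i$ for all $i$.** Let $i\in I_P$. By Lemma 3, $\psi(P_{\sim i})$ is a non-zero multiple of $u_i$. By Steps 1 and 2, so is $s-w_iu_i$. Hence $s\ne w_iu_i$, and $u_i$ is a multiple of $s$.

Suppose that some agent $j$ is not concerned. Give $j$ any belief and a utility function $u_j$ independent of $s$. By Lemma 3, society's utility function becomes $u_j$. By Steps 1 and 2, it is also a multiple of $s+w_ju_j$. This is impossible, so all agents are concerned.

In particular, $\Phi=\Phi^{v,w}$ on all profiles other than the common utility profiles.

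**Step 4: the beliefs in $P$ are connected.** Suppose not. Then there are an event $S$ and a partition of $I$ into two non-empty groups such that $\pi_i(S)=1$ in the first group and $\pi_i(S)=0$ in the second.

Let each $u_i$ equal $u$ or $1-u$. Select a best and a worst outcome for $u$, as far as they exist, and let $z$ be a different outcome. Then $u(O\setminus\{z\})$ and $u(O)$ have the same convex hull, and it contains $(0,1)$. Let $\tilde u$ agree with $u$ except at $z$, where it takes a different value in $(0,1)$. Obtain $P'$ by replacing $u$ with $\tilde u$, and $1-u$ with $1-\tilde u$, in the second group. Since $u$ and $\tilde u$ are linearly independent, $P'$ is not a common utility profile.

We claim that $\mathcal A'=\mathcal A(\mathcal E,O\setminus\{z\})$ links $P$ and $P'$. Both $u(z)$ and $\tilde u(z)$ are expected values of $u$ under lotteries with at most two outcomes in $O\setminus\{z\}$. Given an act $f$, use Lyapunov's theorem to replace $z$ by the first lottery on $f^{-1}(z)\cap S$ and by the second on $f^{-1}(z)\setminus S$, under all agents' beliefs at once. This preserves every expected utility in $P'$. Using the first lottery on both events preserves every expected utility in $P$. This proves the claim.

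It follows that $\Phi(P')$ is indifferent on $\mathcal A'$. But $\Phi(P')=\Phi^{v,w}(P')$ by Step 3, and its utility function agrees with $s$ on $O\setminus\{z\}$, where $s$ is not constant. This is a contradiction. ∎

*Proof of Theorem 1.* Part (i) is the anonymous case of Proposition 2. For part (ii), apply Proposition 3 with all weights equal to 1. In a common utility profile with margin zero, $\sum_ju_j=0$. With margin one, $\sum_ju_j=u_i$ for every agent $i$ in the majority. So a profile at which $\Phi$ differs from BARU has margin at least two and is exceptional, and $\Phi$ yields complete indifference there. ∎

### D. Exceptional Profiles

The last lemma completes the verification of Function 1, and with it the proof of Theorem 2.

**Lemma 11.** *If $P\in D_\varepsilon$ and $\mathcal A'=\mathcal A(\mathcal E',O')$ links $P$ and $P'$, then $P'\in D_\varepsilon$.*

*Proof.* Reversing an agent's preferences in both profiles preserves the link. After reversing the agents in the minority, we have $u_i=u$ for all $i$. It suffices to show that all $u_i'$ are then equal and that the distances between beliefs are the same in both profiles.

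By Lemma 2, all agents are concerned in $P'$, and each $u_i'$ equals $u$ on $O'$. Moreover, $u$ has infimum 0 and supremum 1 on $O'$. Fix $i\ne j$, and let $h_i,h_j$ be the densities of $\pi_i',\pi_j'$ with respect to $\mu=\pi_i'+\pi_j'$. For $\lambda>0$, the supremum of $\mathbb E_i'(f)-\lambda\mathbb E_j'(f)$ over all acts with values in $O'$ is

$$M_\lambda=\int(h_i-\lambda h_j)^+\,d\mu .$$

By co-redundancy, $M_\lambda$ is also the supremum over $\mathcal A'$ and the supremum over all acts. The same reasoning applies to $P$, and expected utilities on $\mathcal A'$ agree in the two profiles. Taking $\lambda=1$ gives $d(\pi_i',\pi_j')=d(\pi_i,\pi_j)$.

Now let this distance be at most $1-\varepsilon$, and suppose that $u_i'(z)>u_j'(z)$ for some outcome $z$. The set on which both densities are positive has positive measure. Choose $\lambda\in(0,\infty)$ in the essential range of $h_i/h_j$ on this set. The inequality

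$$\tau u_i'(z)-\lambda u_j'(z)>(\tau-\lambda)^+$$

holds at $\tau=\lambda$, and hence for all $\tau$ close to $\lambda$. So, on some event $E$ with $\mu(E)>0$,

$$h_iu_i'(z)-\lambda h_ju_j'(z)>(h_i-\lambda h_j)^+ .$$

Let $f$ equal $z$ on $E$. Outside $E$, let it yield an outcome in $O'$ with utility close to 1 where $h_i>\lambda h_j$, and one with utility close to 0 elsewhere. If these utilities are close enough to 1 and 0, then $\mathbb E_i'(f)-\lambda\mathbb E_j'(f)>M_\lambda$. This is a contradiction.

By symmetry, $u_i'=u_j'$ along every edge of the graph that defines $D_\varepsilon$. This graph is connected, so all $u_i'$ are equal. ∎
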